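# ON ENCLOSING NONOSCILLATORY ROOTS OF UNKNOWN TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present one derivative-free algorithm for enclosing a root, not necessarily simple, of a continuous function $f$ that changes sign on an interval. Real arithmetic is exact, and only function evaluations are counted. Let $L=\log(1/\varepsilon)$, where $\varepsilon$ is the required reduction of the interval. The algorithm never uses more than $\sqrt L$ evaluations beyond those of bisection. For every continuous log-exp-analytic function it needs only $O(\sqrt L)$ evaluations in all. It needs $o(L/\log L)$ at an isolated root where, on one side, $1/|f|$ lies in a Hardy field and is bounded by a finite tower of exponentials. Its efficiency index is at least $2$ at a root of unknown finite multiplicity of a $C^\infty$-function, and at least $1+1/\sqrt p$ at an isolated root with a convergent Puiseux expansion of ramification $p$. Constants depend on $f$. We show that these three rates are optimal among deterministic enclosing methods, the first up to a factor $\sqrt{\log L}$. If the bound by a tower of exponentials is dropped, no such method can guarantee a saving of more than one evaluation over bisection.

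## 1. Introduction

Alefeld, Potra, and Shi [2] studied methods that start from an interval on which a continuous function $f$ changes sign and produce nested intervals shrinking to a root $x_*$. They measured a method by the convergence of the diameters of these intervals. At a simple root of a smooth function they raised the efficiency index from the value $1.5874\ldots$ of [1] to $1.618\ldots$. Later methods reached $1.6686\ldots$ [3] and $1.7282\ldots$ [19], and a modified interval Newton method reached $1.839\ldots$ [4]. Oliveira and Takahashi [17] combined superlinear convergence at simple roots with the exact worst-case cost of bisection.

These rates all require a simple root, and the restriction matters. In [2, Table 5.3], bisection beats all eight competing solvers on the equations $x^n=0$. The test set of [2] also contains $xe^{-1/x^2}$, whose root has infinite multiplicity. For finite multiplicity there are superlinear local iterations, such as King's [15], which has order $1.618\ldots$ with two evaluations per step. For $C^\infty$-functions with roots of arbitrary multiplicity, however, Sikorski and Trojan [21] showed that bisection is nearly optimal even asymptotically.

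This leaves a basic question. Can one method, told nothing about the root, enclose superlinearly the roots of all continuous functions given by ordinary nonoscillating formulas? We show that it can, determine how fast, and locate the point where superlinear convergence becomes impossible.

We normalize the initial interval to $[0,1]$. An *enclosing method* is any deterministic rule that evaluates $f$ at adaptively chosen points of $[0,1]$ and maintains an interval whose endpoints are evaluated points with values of opposite sign. Let $d_n$ be its length after $n$ evaluations, not counting $f(0)$ and $f(1)$. We put $d_n=0$ once an exact zero has been found. Write

$$N(\varepsilon)=\min\{n:d_n\le\varepsilon\},\qquad L=\log(1/\varepsilon).$$

Convergence is *superlinear* if $N(\varepsilon)=o(L)$. The *efficiency index* is $\liminf_n(\log(1/d_n))^{1/n}$.

A *Hardy field* is a field of germs of real functions at $+\infty$ that is closed under differentiation. A germ is *Hardian* if it belongs to some Hardy field. This is the standard way to exclude oscillation. A function is *log-exp-analytic* if it is definable in the structure $\mathbb R_{\mathrm{an,exp}}$ [9, 10]. This class contains everything built from arithmetic operations, $\exp$, $\log$, and analytic functions restricted to compact boxes, using composition, inversion, and finitely many case distinctions.

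The two *profiles* of $f$ at $x_*$ are the germs $F(T)=1/|f(x_*\pm1/T)|$. Let $\log^{[j]}$ and $\exp^{[j]}$ denote $j$-fold iterates. We consider the following conditions, each required on only one side of an isolated root.

- **(A)** $F$ is Hardian, and $F\le\exp^{[m]}$ eventually for some $m$.
- **(B)** $F$ is log-exp-analytic.
- **(C)** $\log^{[j]}F(T)=\alpha\log T+c+O(T^{-\beta})$ for some $j\ge1$, $\alpha,\beta>0$, and $c\in\mathbb R$.
- **(D)** $|f(x_*\pm t)|=t^\alpha g(t^{1/p})$ for small $t>0$, where $\alpha>0$ is rational, $p$ is a positive integer, $g\in C^\infty$, and $g(0)>0$.

Condition (B) implies (A), and (D) implies (C). Roots of the form $t/\log(1/t)$, $1/\log\log(1/t)$, or $\exp(-e^{1/t})$ satisfy (B). The root of $xe^{-1/x^2}$ satisfies (C) with $j=2$. A root of finite multiplicity of a $C^\infty$-function satisfies (D) with $p=1$.

Our algorithm is not told the condition, the side, or any parameter. The table summarizes the results. Each lower bound means that every enclosing method is at least this slow on some function of the class.

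| Condition | Algorithm 1 | Lower bound |
|---|---|---|
| none | $N\le\lceil\log_2(1/\varepsilon)\rceil+\sqrt L$ | $\log_2(1/\varepsilon)-1$, even with Hardian profiles |
| (A) | $N=o(L/\log L)$ | $L/(\omega(L)\log L)$, for any given $\omega\to\infty$ |
| (B) | $N=O(\sqrt L)$ | $c\sqrt{L/\log L}$ |
| (C) | $N=O(\log L)$ | $K\log L$, for any given $K$ |
| (D) | index at least $1+1/\sqrt p$ | no larger index can be guaranteed |

We know of no earlier method proved superlinear on either of the classes (A) and (B). The barrier $2$ at simple roots is due to Brent, Winograd, and Wolfe [7].

Several ingredients have precedents. Our second extrapolation formula is the one underlying Sidi's W-algorithm [20]. Extrapolation in logarithmic-exponential scales is studied by van der Hoeven [11], and Puiseux expansions are used in the superlinear homotopy endgame of [14], which evaluates Jacobians. Our selection among countably many procedures is in the spirit of Levin [16] and Delahaye [8]. The lower bounds use successive perturbations invisible to the method, as in [7, 21].

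The subroutines are given in §2 and the algorithm in §3. The upper bounds are proved in §4 and the lower bounds in §5. Limitations are discussed in §6. Two lemmas on germs are proved in the Appendix.

## 2. Preliminary subroutines and lemmas

Both subroutines estimate $x_*$ from points $x_*<x_0<\dots<x_k$. We write $t_i=x_i-x_*$ and $\sigma_i=\log(1/t_i)$.

The first subroutine treats $\log(x-x_*)$ as a polynomial in an iterated logarithm of $1/|f(x)|$. This gives an equation for $t_0$. As with the auxiliary quadratic in [2], two iteration steps replace its exact solution.

**Subroutine** *Log-Extrapolate*$(x_0,\dots,x_k;j)$.

Set $y_i=\log^{[j]}(1/|f(x_i)|)$ for $0\le i\le k$;

set $\ell_i=\prod_{1\le m\le k,\ m\ne i}(y_0-y_m)/(y_i-y_m)$ for $1\le i\le k$;

with $\Psi(\tau)=\prod_{i=1}^k(x_i-x_0+\tau)^{\ell_i}$, return $z=x_0-\Psi(\Psi(0))$. □

**Lemma 2.1.** *Let $q\ge e^{10}$ and $\frac12\delta q^i\le t_i\le2\delta q^i$ for $0\le i\le k$. Suppose that all slopes $(y_i-y_m)/(\sigma_i-\sigma_m)$ lie in $[\mu,\frac32\mu]$, where $\mu>0$. Let $S$ be a $C^k$-function on the interval spanned by the $y_i$, with*

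$$|S(y_i)-\sigma_i|\le\eta,\qquad |S^{(k)}|\le k!\,M\mu^{-k}.$$

*Put*

$$\Delta=4^{k+1}\eta+M(2k\log q)^k+16^{k+1}q^{-2}.\tag{1}$$

*If $q\Delta$ is smaller than a certain absolute constant, then $|z-x_*|\le\delta/(4q)$.*

*Proof.* The ratio of $|\sigma_i-\sigma_m|$ to $|i-m|\log q$ lies in $[0.86,1.14]$. Hence $|y_0-y_m|\le2\mu k\log q$ and $|y_0-y_m|/|y_i-y_m|\le2m/|i-m|$. It follows that $|\ell_i|\le2^k\binom ki$, so $\sum|\ell_i|\le4^k$.

Let $R=\sigma_0-\sum\ell_i\sigma_i$. The remainder formula for interpolation of $S$ at $y_1,\dots,y_k$ bounds $|R|$ by the first two terms of (1). Moreover,

$$\Psi(\tau)=t_0e^R\prod_{i=1}^k\Big(1+\frac{\tau-t_0}{t_i}\Big)^{\ell_i}.$$

Put $\kappa=4^{k+1}/q$. Since $t_0/t_i\le4/q$, we have

$$|\log(\Psi(\tau)/t_0)|\le|R|+2\kappa\,|\tau/t_0-1|\qquad(0\le\tau\le2t_0).$$

As $|R|+\kappa^2\le\Delta$ is small, this gives first $\Psi(0)/t_0=1+O(|R|+\kappa)$ and then $\Psi(\Psi(0))/t_0=1+O(\Delta)$, with absolute constants. Finally, $z-x_*=t_0-\Psi(\Psi(0))$ and $t_0\le2\delta$. □

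**Subroutine** *Power-Extrapolate*$(x_0,\dots,x_k;\alpha,p)$.

Set $u_i=|f(x_i)|^{1/(\alpha p)}$ and $w_i=u_i^{-p}\prod_{m\ne i}(u_i-u_m)^{-1}$ for $0\le i\le k$;

return $z=\sum w_ix_i\big/\sum w_i$. □

The denominator is a divided difference of $u^{-p}$. Compare coefficients of $\zeta^{p-1}$ in the identity $[u_0,\dots,u_k](u-\zeta)^{-1}=(-1)^k\prod(u_i-\zeta)^{-1}$. This gives

$$[u_0,\dots,u_k]\,u^{-p}=\frac{(-1)^k}{u_0\cdots u_k}\,h_{p-1}(u_0^{-1},\dots,u_k^{-1}),\tag{2}$$

where $h_{p-1}$ is the sum of all monomials of degree $p-1$.

**Lemma 2.2.** *Suppose that (D) holds to the right of $x_*$. For each $k$ there is a $C$ such that, when all $t_i$ are small,*

$$|z-x_*|\le C\,t_0(t_1\cdots t_k)^{1/p}.$$

*Proof.* With $v=t^{1/p}$ we have $u=v\,g(v)^{1/(\alpha p)}$. Inverting gives $t=u^pG(u)$, with $G$ smooth and $G(0)>0$. Therefore $z-x_*=[u_0,\dots,u_k]G\big/[u_0,\dots,u_k]u^{-p}$. The numerator is bounded. By (2), the denominator has modulus at least $u_0^{-p}(u_1\cdots u_k)^{-1}$. □

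We use the following standard facts about a Hardy field $H$; see [18].

- **(H1)** $H$ extends to a Hardy field that contains the constants and the identity and is closed under $\exp$ and under logarithms of positive elements.
- **(H2)** If $g\in H$ tends to $+\infty$, then $H\circ g^{-1}$ is a Hardy field. In particular, $g^{-1}$ is Hardian, and so is $h\circ\exp$ for $h\in H$.
- **(H3)** Elements of $H$ are eventually comparable and have limits in $[-\infty,\infty]$. Hence, by l'Hôpital's rule, $\lim g'/h'=\lim g/h$ whenever $g,h\in H$ and $|h|\to\infty$.

The log-exp-analytic germs form a Hardy field, and each is bounded by some $\exp^{[m]}$ [9, 10].

**Lemma 2.3.** *Let $Y$ be Hardian, with $Y(\sigma)\to\infty$ and $Y(\sigma)\le\sigma$, and let $S=Y^{-1}$. Then for each $k\ge1$,*

$$S^{(k)}=O\big(S^{1-k}(S')^k\big).$$

*In particular, $Y''/Y'=O(1/\sigma)$.*

*Proof.* Work in a Hardy field as in (H1) that contains $S$, and put $A=S/S'$. Since $S(y)\ge y$, (H3) gives $\lim y/A=\lim\log S/\log y\ge1$. Thus $A/y$ is bounded, and so is $A'$, by (H3). For every bounded $g$ in the field, (H3) also gives $Ag'=g'/(\log S)'\to0$.

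The germs $g_k=A^kS^{(k)}/S$ satisfy

$$g_1=1,\qquad g_{k+1}=Ag_k'+(1-kA')g_k.$$

By induction they are all bounded. The last assertion follows from $Y''/Y'=-(S''/S'^2)\circ Y$. □

Under (B) we shall let $k$ grow, so we need bounds uniform in $k$.

**Lemma 2.4.** *In Lemma 2.3, let $Y$ be log-exp-analytic. Then there are $\gamma_0,C>0$ with the following property. For every large $s$ there is a real analytic function $S_s$ such that, for $|\sigma-s|\le\gamma_0s$ and all $k\ge1$,*

$$|S_s(Y(\sigma))-\sigma|\le e^{-s/2},\qquad |S_s^{(k)}(Y(\sigma))|\le k!\,s\Big(\frac{C}{sY'(s)}\Big)^k.$$

*Proof.* Lemma 7.1 provides a function $\hat Y$, holomorphic on a sector $\{|z|>R,\ |\arg z|<\theta\}$ and real on the real axis, such that

$$\hat Y(\sigma)-Y(\sigma)=O(\sigma^Ce^{-\sigma}),\qquad|\hat Y'(z)|\le CY'(|z|).\tag{3}$$

Since $Y$ is unbounded, comparability gives $Y'\ge\sigma^{-2}$ eventually. Put

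$$G(w)=\frac{\hat Y(s+sw)-\hat Y(s)}{sY'(s)}.$$

By (3) and Lemma 2.3, $G'$ is bounded on a fixed disc about $0$, uniformly in $s$. Hence so is $G''$ on a smaller disc. The same estimates give $G(1/s)=(1+o(1))/s$, so $G'(0)\to1$.

Thus, for some $r\in(0,\frac14]$ independent of $s$, we have $|G'-1|\le\frac12$ on $|w|\le r$. There $G$ is injective. Its inverse is holomorphic on $|\zeta|<r/2$, is real on the real axis, is bounded by $r$, and has derivative bounded by $2$. Set

$$S_s(y)=s+s\,G^{-1}\Big(\frac{y-\hat Y(s)}{sY'(s)}\Big),\qquad\gamma_0=r/8.$$

For $|\sigma-s|\le\gamma_0s$ we have $S_s(\hat Y(\sigma))=\sigma$, so (3) gives the first estimate. At $y=Y(\sigma)$ the argument of $G^{-1}$ has modulus less than $r/4$. Cauchy's inequalities give the second estimate. □

## 3. Algorithm

The algorithm is assembled from *trials*. A trial tries to shrink the current interval $[a,b]$ by an amount announced in advance, and a sign test decides whether it has succeeded.

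Put $s=\log(1/(b-a))$. A trial specifies integers $k,\nu$ and target distances $\delta_{-k}>\dots>\delta_0=e^{-s}>\dots>\delta_\nu$ as follows.

| Type | $k$ and $\nu$ | $\delta_i$ |
|---|---|---|
| $\mathrm A(j,k)$, $k\ge3$ | $\nu=k$ | $e^{-s}q^{-i}$, with $q=s^{k-2}$ |
| $\mathrm B(j,\gamma)$ | $k=\nu=\lceil\gamma\sqrt s\,\rceil$ | $e^{-s}q^{-i}$, with $q=e^{10k}$ |
| $\mathrm C(j,\gamma)$ | $k=\nu=2$ | $e^{-s}q^{-i}$, with $q=e^{\gamma s}$ |
| $\mathrm D(\alpha,p,k,\nu,\rho)$ | as given | $\exp(-\rho^is)$ |

Here $j,k,p,\nu$ are positive integers, and $\alpha>0$, $\gamma\in(0,\frac12)$, $\rho>1$ are rational. Types A, B, C use *Log-Extrapolate* with parameter $j$. Type D uses *Power-Extrapolate* with parameters $\alpha,p$.

**Subroutine** *Trial*$(a,b)$.

For $i=-k,\dots,0$, evaluate $f$ at $x_i=b+\delta_i$;

for $i=1,\dots,\nu$, extrapolate $z_i$ from $x_{i-1},\dots,x_{i-1-k}$ and, if $i<\nu$, evaluate $f$ at $x_i=z_i+\delta_i$;

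evaluate $f$ at the endpoints of $[a,b]\cap[z_\nu-\delta_\nu/2,\ z_\nu+\delta_\nu/2]$;

if the signs differ, replace $[a,b]$ by this interval and report success. □

The trial fails, leaving $[a,b]$ unchanged, if the signs agree, the intersection is empty, an operation is undefined, or a point falls outside $[0,1]$. The starting points lie outside the current interval on purpose: their distances from the root are then known within a factor $2$. Every trial also has a mirror image, which works to the left of $a$.

We define the *cost*, *goal*, and *rate* of a trial by

$$c(s)=k+\nu+2,\qquad s^+=\log(1/\delta_\nu),\qquad r(s)=\frac{\log(s^+/s)}{c(s)}.$$

A call makes at most $c(s)$ evaluations, and a success raises $s$ to at least $s^+$.

Fix a list $P_1,P_2,\dots$ that contains every trial of types A, C, D on each side. For each $j$ and each side, let it also contain infinitely many trials $\mathrm B(j,\gamma)$, where a trial of type B in position $m$ has $\gamma=2^{-m-2}$. The *budget* of $P_m$ is

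$$\beta_m(s)=\begin{cases}2^{-m}\sqrt s&\text{for type B},\\2^{-m}\log\log s&\text{otherwise}.\end{cases}$$

**Algorithm 1.**

1.1 Set $[a,b]=[0,1]$ and $W_m=0$ for all $m$.

Repeat the following steps, stopping if an exact zero is evaluated.

1.2 Set $s=\log(1/(b-a))$. Call $P_m$ *admissible* if $s\ge3$, $\ W_m+c_m(s)\le\beta_m(s)$, and $s_m^+-s\ge c_m(s)\log2$.

1.3 If no trial is admissible, take one bisection step.

1.4 Otherwise call the first admissible trial $P_m$ of largest rate. If it fails, add $c_m(s)$ to $W_m$. □

Only the finitely many $m$ with $2^m\le\sqrt s$ need be examined in step 1.2.

**Theorem 3.1.** *Let $f$ be any real function on $[0,1]$ with $f(0)f(1)<0$. For $0<\varepsilon<1$, Algorithm 1 satisfies*

$$N(\varepsilon)\le\lceil\log_2(1/\varepsilon)\rceil+\sqrt L.$$

*Unless it finds an exact zero, its intervals shrink to a point $x_*$. If $f$ is continuous, then $f(x_*)=0$.*

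*Proof.* Only finitely many failures can occur at one value of $s$. Every other step raises $s$ by at least $\log2$ per evaluation. Hence the intervals shrink to a point, which is a zero if $f$ is continuous.

Consider the steps that begin with $s<L$. By step 1.2, the failed calls, together with the last step if it is a trial, cost at most $\sum_m2^{-m}\sqrt L=\sqrt L$. The bisections and successful calls before the last step end with $s<L$, so they use at most $\lceil L/\log2\rceil-1$ evaluations. A final bisection costs one more. □

## 4. Convergence results

Throughout this section $f$ is continuous, Algorithm 1 does not find an exact zero, and its limit $x_*$ is an isolated zero. Then $x_*$ is interior to every interval produced, and near $x_*$ the function has constant and opposite signs on the two sides. By symmetry we assume that the condition under discussion holds on the right.

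Call a trial *reliable* if it succeeds on every sufficiently short interval with $x_*$ in its interior.

**Lemma 4.1.** *Suppose that some listed trial is reliable and has rate at least $r(s)$ for large $s$, where $r$ is positive and nonincreasing. Then, for some $s_0$,*

$$N(\varepsilon)\le\int_{s_0}^L\frac{d\sigma}{\sigma r(\sigma)}+\sqrt L+O(1).$$

*If $r$ is constant, then $\sqrt L$ may be replaced by $\log\log L$.*

*Proof.* Let $P_m$ be the reliable trial. It fails only finitely often, so $W_m$ is bounded. Its cost is constant, or at most $\frac12\beta_m(s)+4$ for type B. For all four types, $(s^+-s)/c(s)\to\infty$. Hence $P_m$ is admissible whenever $s$ exceeds some $s_0$.

From then on, every step is a trial of rate at least $r(s)$. A successful call leading from $s$ to $s'$ therefore costs at most

$$\frac{\log(s'/s)}{r(s)}\le\int_s^{s'}\frac{d\sigma}{\sigma r(\sigma)}.$$

Sum over the calls with $s'<L$. Bound the failures and the last call as in Theorem 3.1.

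Every trial of type B has rate at most $10k^2/(s(2k+2))\le5(\sqrt s+1)/s$. If $r$ is constant, such trials are eventually never selected. The budgets of the others sum to at most $\log\log L$. □

To prove reliability it suffices to establish, for large $s$ and $1\le i\le\nu$, the implication

$$\tfrac12\delta_m\le x_m-x_*\le2\delta_m\ \text{ for }-k\le m<i\quad\Longrightarrow\quad|z_i-x_*|\le\tfrac14\delta_i.\tag{4}$$

Indeed, the hypothesis holds for $i=1$ because $0<b-x_*<\delta_0$, and (4) propagates it. The final interval then has $x_*$ in its interior. In each application $\delta_{-k}\to0$, so all points lie in $[0,1]$.

For types A, B, C we obtain (4) from Lemma 2.1 with $\delta=\delta_{i-1}$. The data are values of

$$Y(\sigma)=\log^{[j]}F(e^\sigma)$$

at points of the *window* $|\sigma-s|\le k\log q+1$. Under (A) we fix $j$ so large that $Y(\sigma)\le\sigma$ eventually. Then $Y$ is Hardian by (H1) and (H2), and it tends to infinity because $f$ is continuous.

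**Theorem 4.2.** *Under (A), $N(\varepsilon)=o(L/\log L)$.*

*Proof.* Fix $k\ge6$ and consider $\mathrm A(j,k)$. The window has length $O(\log s)$, so by Lemma 2.3 the derivative $Y'$ varies on it by a factor $1+o(1)$. Let $\mu$ be its minimum there. By Lemma 2.3 we may apply Lemma 2.1 with $S=Y^{-1}$, $\eta=0$, and $M=O(s^{1-k})$. Since $q=s^{k-2}$,

$$q\Delta=O\big(s^{-1}(\log s)^k+q^{-1}\big)\to0.$$

The trial is therefore reliable. Its rate is asymptotic to $\frac{k(k-2)}{2k+2}\frac{\log s}s$, and so eventually exceeds $\frac k4\frac{\log s}s$. Lemma 4.1 gives $\limsup N(\varepsilon)\log L/L\le4/k$. The algorithm does not depend on $k$, so we may let $k\to\infty$. □

**Theorem 4.3.** *Under (B), $N(\varepsilon)=O(\sqrt L)$.*

*Proof.* Consider a listed trial $\mathrm B(j,\gamma)$. For large $s$ its window lies in $|\sigma-s|\le11\gamma^2s$. Let $\gamma_0,C$ be as in Lemma 2.4. Choose $\gamma$ so small that $11\gamma^2\le\gamma_0$, that $21C\gamma^2\le e^{-11}$, and that $Y'$ varies on the window by a factor at most $\frac32$. The last requirement can be met by Lemma 2.3.

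Let $\mu$ be the minimum of $Y'$ on the window. Lemma 2.1 applies with $S=S_s$, $\eta=e^{-s/2}$, and $M=s(C/s)^k$. Since $\log q=10k$ and $k\sim\gamma\sqrt s$,

$$q\Delta=4^{k+1}e^{10k-s/2}+s\Big(\frac{20Ce^{10}k^2}s\Big)^k+16^{k+1}e^{-10k}\to0.$$

The trial is reliable. Its rate $\log(1+10k^2/s)/(2k+2)$ is at least a positive constant times $s^{-1/2}$. Now apply Lemma 4.1. □

**Corollary 4.4.** *For every continuous log-exp-analytic $f$ on $[0,1]$ with $f(0)f(1)<0$, there is a $c>0$ such that Algorithm 1 gives $d_n\le e^{-cn^2}$ for all large $n$.*

*Proof.* The zero set of $f$ is a finite union of points and intervals [9, 10]. If no exact zero is found, then $x_*$ is approached from both sides by points where $f\ne0$. Hence it is isolated, and Theorem 4.3 applies. □

**Theorem 4.5.** *Under (C), $N(\varepsilon)=O(\log L)$.*

*Proof.* Here $Y(\sigma)=\alpha\sigma+c+O(e^{-\beta\sigma})$. Consider $\mathrm C(j,\gamma)$ with $\gamma<\beta(1-2\gamma)$. The slopes in Lemma 2.1 tend to $\alpha$. Take $S(y)=(y-c)/\alpha$, $M=0$, and $\eta=O(e^{-\beta(1-2\gamma)s})$. Then $q\Delta\to0$. The trial is reliable and has the constant rate $\frac16\log(1+2\gamma)$, so Lemma 4.1 applies. □

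**Theorem 4.6.** *Under (D), the efficiency index of Algorithm 1 is at least $1+1/\sqrt p$. In particular, it is at least $2$ at a root of finite multiplicity of a $C^\infty$-function.*

*Proof.* Let $\rho\in(1,1+1/\sqrt p)$ be rational. Since $\rho-1<1/(p(\rho-1))$, there is a $k$ with

$$\rho':=1+\frac1p\sum_{m=1}^k\rho^{-m}>\rho.$$

For $\mathrm D(\alpha,p,k,\nu,\rho)$, the hypothesis of (4) and Lemma 2.2 give $|z_i-x_*|=O(\exp(-\rho'\rho^{i-1}s))=o(\delta_i)$. So this trial is reliable for every $\nu$. Its rate is $\nu\log\rho/(k+\nu+2)$. Apply Lemma 4.1, let $\nu\to\infty$, and then let $\rho\to1+1/\sqrt p$. We obtain

$$\limsup_{\varepsilon\to0}\frac{N(\varepsilon)}{\log L}\le\frac1{\log(1+1/\sqrt p)},$$

which is the assertion. □

## 5. Lower bounds

In this section an arbitrary enclosing method is fixed. Its memory and auxiliary computations are unrestricted. Each function constructed below is continuous and strictly increasing, has its root in $(0,1)$, and does not depend on $\varepsilon$.

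The first three constructions perturb the inverse of $f$. Let $I=[-1,1]$.

**Lemma 5.1.** *Let $X_0\in C^1(I)$ be odd and strictly increasing, with $X_0(1)\ge2$. Let $0<\eta_1\le\frac1{20}$ and $0<\eta_{n+1}\le\eta_n/5$. Suppose that to every $n\ge1$ and all $u_1,\dots,u_n\in I$ with $|X_0(u_i)|\ge\eta_i$ there is assigned a function $V_n\in C^1(I)$ with*

$$V_n(0)=1,\qquad V_n(u_i)=0\quad(i\le n),\qquad|V_n'|\le K_nX_0',$$

*where the constants $K_n$ satisfy $\sum_{n\ge1}\eta_{n+1}K_n\le\frac18$. Put $V_0=1$. Then there are such points $u_i$, and numbers $\lambda_n\in[0,4\eta_{n+1}]$, for which*

$$X=\tfrac12+X_0+\sum_{n\ge0}\lambda_nV_n$$

*has an inverse $f$ defined on $[0,1]$, and the method applied to $f$ gives $d_n\ge\eta_{n+2}$ for all $n$.*

*Proof.* Let $Z_n=\frac12+X_0+\sum_{i<n}\lambda_iV_i$. Whatever the choices, the series converges in $C^1(I)$. The derivatives of $Z_n$ and $X$ lie between $\frac12X_0'$ and $\frac32X_0'$, and their values at $0$ lie in $[\frac12,\frac34]$. So these functions are strictly increasing and their ranges contain $[0,1]$.

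Number the evaluation points $x_1,x_2,\dots$, now including $0$ and $1$. Suppose that the method has received the answers $u_1,\dots,u_n$ and requests $x_{n+1}$. One of the choices $\lambda_n=0$ and $\lambda_n=4\eta_{n+1}$ gives

$$|x_{n+1}-Z_{n+1}(0)|\ge2\eta_{n+1}.$$

Make that choice and answer $u_{n+1}=Z_{n+1}^{-1}(x_{n+1})$. Then $\frac32|X_0(u_{n+1})|\ge2\eta_{n+1}$, so the construction continues.

All terms added after $Z_n$ vanish at $u_n$. Hence $X(u_n)=x_n$, and the answers are the true values of $f$. The root $x_*=X(0)$ satisfies $|x_*-Z_n(0)|\le4\sum_{i>n}\eta_i\le\eta_n$. Therefore $|x_n-x_*|\ge\eta_n$ for every $n$, and the bound on $d_n$ follows. □

**Theorem 5.2.** *Let $\omega(L)\to\infty$. There is a function satisfying (A) on both sides of its root for which $N(\varepsilon)\ge L/(\omega(L)\log L)$ for all small $\varepsilon$.*

*Proof.* Put $h(\sigma)=4\Gamma(1+1/(\sigma+A))$ and $X_0(u)=u\,h(\log(1/|u|))$. Take $A$ so large that $2\le X_0'\le5$. Let $\kappa_n\to\infty$ be nondecreasing, with $2\le\kappa_n\le n+1$, and put $\eta_n=c^n(n!)^{-\kappa_n}$. Then

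$$\eta_{n+1}/\eta_n\le c\,(n+1)^{-\kappa_n}.\tag{5}$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and zero outside $(-1,1)$. Take $V_n(u)=\chi(5u/\eta_n)$. Then $K_n=O(1/\eta_n)$, and Lemma 5.1 applies when $c>0$ is small. It gives

$$X(\pm e^{-\sigma})-x_*=\pm e^{-\sigma}\big(h(\sigma)+\psi_\pm(\sigma)\big),\qquad\psi_\pm(\sigma)=\pm\sum_{n\ge1}\lambda_ne^\sigma\big(V_n(\pm e^{-\sigma})-1\big).$$

The $n$th term vanishes unless $\sigma\le\log(10/\eta_n)=O(n^3)$. Its derivative of any fixed order is $O(\eta_{n+1}/\eta_n)$. By (5), $\psi_\pm$ and all its derivatives decrease faster than every power of $\sigma$.

Let $P$ be a nonzero differential polynomial with real coefficients. By Hölder's theorem [12], $\Gamma$ satisfies no algebraic differential equation with rational function coefficients. So $P(h)$ is not identically zero. Being analytic at infinity, it is asymptotic to a nonzero multiple of a power of $\sigma$. The same then holds for $P(h+\psi_\pm)$. Hence $h+\psi_\pm$ and its derivatives generate a Hardy field.

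By (H1) and (H2), the inverse $\sigma(T)$ of $T=e^\sigma/(h+\psi_\pm)$ is Hardian, and so is the profile $F(T)=e^{\sigma(T)}\sim4T$. This proves (A).

Finally, $N=N(\varepsilon)$ tends to infinity and satisfies $L\le\log(1/\eta_{N+2})=O(\kappa_{N+2}N\log N)$. If $N+2>L$, there is nothing to prove. Otherwise $N\ge c'L/(\kappa_{\lfloor L\rfloor}\log L)$ for a constant $c'>0$. It suffices to have chosen $\kappa_{\lfloor L\rfloor}=o(\omega(L))$. □

**Theorem 5.3.** *There are a log-exp-analytic function and a $c>0$ for which $N(\varepsilon)\ge c\sqrt{L/\log L}$ for all small $\varepsilon$.*

*Proof.* Take $X_0(u)=2u$ and $\eta_n=2e^{1-s_n}$, where $s_n=An^2\log(n+1)$ and $A$ is large. Put

$$v(u)=\frac{\operatorname{sgn}u}{1+\log(1/|u|)},\qquad v(0)=0.$$

Then $1/u=\psi(v(u))$, where $\psi(v)=\pm e^{\pm1/v-1}$ for $\pm\operatorname{Re}v>0$. Let $Q_n$ be the polynomial of degree less than $n$ that interpolates $\psi$ at the points $v(u_i)$, counted with multiplicity. Set $V_n(u)=1-uQ_n(v(u))$.

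The nodes lie in $[-1,-1/s_n]\cup[1/s_n,1]$. The contour at distance $s_n^{-2}$ from this set has length less than $2\pi$, and $|\psi|\le e^{s_n+1}$ on it. By the contour integral formula, a divided difference of $\psi$ at $m$ nodes has modulus at most $e^{s_n+1}s_n^{2m}$. Newton's interpolation formula now gives

$$\max_{|v|\le2}|Q_n(v)|\le K_n:=e^{s_n+1}(3s_n^2)^n.$$

Since $|uv'(u)|=v(u)^2$, we have $V_n\in C^1(I)$, and Cauchy's inequality gives $|V_n'|\le2K_n=K_nX_0'$. Also $s_{n+1}-s_n\ge2An\log(n+1)$, whence

$$\eta_{n+1}K_n\le2e^2\big(3A^2(n+1)^{6-2A}\big)^n.$$

So Lemma 5.1 applies for large $A$.

The series $Q=\sum_{n\ge1}\lambda_nQ_n$ is holomorphic for $|v|<2$, and $X(u)=x_*+u\big(2-Q(v(u))\big)$. Thus $X$ and its inverse are log-exp-analytic. The bound follows from $L\le s_{N+2}=O(N^2\log N)$. □

**Theorem 5.4.** *Let $\alpha$ and $p$ be as in (D), and let $\rho>1+1/\sqrt p$. There is a function satisfying (D) on both sides of its root, with analytic $g$, for which $d_n\ge\exp(-C\rho^n)$ for some $C$ and all $n$. If $p=1$ and $\alpha$ is an odd integer, the function is analytic on $[0,1]$.*

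*Proof.* The values of $f$ and of $\operatorname{sgn}(f)|f|^{\alpha p}$ determine each other, so it suffices to treat $\alpha=1/p$. Take $X_0(u)=2\operatorname{sgn}(u)|u|^p$ and $\eta_n=\exp(-A\rho^n)$. Let $Q_n$, of degree less than $n$, interpolate $u^{-p}$ at $u_1,\dots,u_n$, counted with multiplicity. Set $V_n=1-u^pQ_n$. By (2) and Newton's formula,

$$\max_{|u|\le2}|Q_n(u)|\le K_n:=C_p^{\,n}\,\eta_n^{-(p-1)/p}\prod_{i=1}^n\eta_i^{-1/p},$$

where $C_p$ depends only on $p$. On $I$ we get $|V_n'|\le(p+1)K_n|u|^{p-1}\le K_nX_0'$. Furthermore,

$$\eta_{n+1}K_n\le C_p^{\,n}\exp\Big(-A\rho^n\Big[\rho-1-\frac1{p(\rho-1)}\Big]\Big).$$

The bracket is positive, so Lemma 5.1 applies for large $A$. It gives $X(u)-x_*=X_0(u)-u^pQ(u)$, where $Q$ is holomorphic and $|Q|\le\frac12$ for $|u|<2$. Taking $p$th roots and inverting on each side yields (D). For $p=1$, the function $X$ is analytic and $X'\ge1$. □

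Since (D) implies (C), taking $p$ large gives the lower bound stated for (C) in §1.

It remains to show that the growth condition in (A) is necessary. A germ is *transexponential* if it eventually exceeds each $\exp^{[m]}$. Transexponential Hardian germs exist [6, 22].

**Theorem 5.5.** *Let $E$ be any transexponential Hardian germ. There is a function whose two profiles are Hardian and eventually at most $E$, and for which $d_n>2^{-n-1}$ for all $n$.*

*Proof.* Represent $E$ by a positive, continuous, strictly increasing function on $[0,\infty)$. Let $J_0=[0,1]$. For $n\ge1$, let $J_n$ be a closed interval of length $\frac12(2^{-n}+4^{-n})$, centered in one of the two halves of $J_{n-1}$. It has distance $4^{-n-1}$ from the ends of that half. Let $x_*$ be the common point of the $J_n$.

Choose smooth functions $\chi_n$, depending only on $J_{n-1}$ and $J_n$, that equal $1$ on $J_n$, vanish outside $J_{n-1}$, and are monotone on the two intervals in between. We can arrange that $\chi_n^{(i)}=O(4^{ni})$ for each $i$. For $x\ne x_*$ put

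$$\varphi(x)=\sum_{n\ge1}2^{n-3}\chi_n(x)+\begin{cases}x/4,&x<x_*,\\(1-x)/4,&x>x_*,\end{cases}\qquad f(x)=\frac{\operatorname{sgn}(x-x_*)}{E(\varphi(x))},$$

and set $f(x_*)=0$. The values $f(0)$ and $f(1)$ are fixed, and outside $J_n$ the function depends only on $J_1,\dots,J_n$.

When the method requests its $n$th point, choose the half so that $J_n$ avoids that point. The answer is then determined. After $n$ evaluations no point of $J_n$ has been evaluated, so $d_n\ge|J_n|>2^{-n-1}$.

On $J_{n-1}\setminus J_n$ we have

$$2^{n-3}-\tfrac14\le\varphi\le2^{n-2},\qquad4^{-n-2}\le|x-x_*|\le2^{1-n}.$$

Consequently $\Phi(T)=\varphi(x_*\pm1/T)$ eventually satisfies $T^{1/3}\le\Phi\le T$ and $\Phi'\ge1/(4T^2)$, and each of its derivatives is polynomially bounded. The profiles $E\circ\Phi$ are at most $E$, and they are Hardian by Lemma 7.2. □

## 6. Discussion

Theorems 4.2 and 5.5 give an exact threshold. Let $E\to\infty$ be Hardian, and consider the continuous functions with a single root, at which they change sign and have Hardian profiles bounded by $E$. By (H1) and (H3), $E$ is either bounded by some $\exp^{[m]}$ or transexponential. Hence *some method is superlinear on this whole class if and only if $E$ is bounded by a finite tower of exponentials*. In that case Algorithm 1 is such a method.

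Below this threshold, multiplicity is not what makes a root hard. The equations $x^n=0$ ($n$ odd) and $xe^{-1/x^2}=0$ of [2] require only $O(\log L)$ evaluations. In contrast, the hard functions of Theorems 5.2 and 5.3 are continuously differentiable and have simple roots.

The results have several limitations. A factor $\sqrt{\log L}$ remains between Theorems 4.3 and 5.3. The latter uses a general restricted analytic function, so it says nothing about the smaller class built from $\exp$ and $\log$ alone. Randomized methods are not treated. Finally, Algorithm 1 assumes exact arithmetic, including $\exp$ and $\log$, and its budgets delay most trials far beyond machine precision. We report no numerical experiments and make no claim about floating-point performance.

## 7. Appendix

We use the following description of log-exp-analytic germs, due to Kaiser and Speissegger [13, §2]. There are sets $\mathcal M_n\subseteq\mathcal E_n$ ($n\ge0$) of such germs with these properties.

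- Every log-exp-analytic germ has the form $g\circ\log^{[l]}$, with $g\in\mathcal E_n$, for some $n,l\ge0$.
- Every nonzero $g\in\mathcal E_n$ has the form $c\,m_0U(m_1,\dots,m_r)$. Here $c\ne0$, all $m_i\in\mathcal M_n$, the germs $m_1,\dots,m_r$ tend to $0$, and $U$ is a convergent real power series with $U(0)=1$.
- Every $m\in\mathcal M_n$ has the form $T^ke^{h(T)}$ with $k\in\mathbb Z$. Either $h=0$, or else $n\ge1$, $h\in\mathcal E_{n-1}$, and $|h|$ eventually exceeds a positive power of $T$.

**Lemma 7.1.** *Let $g$ be log-exp-analytic and polynomially bounded, with $|g|\to\infty$. Then there is a function $\hat g$, holomorphic on a sector $\{|z|>R,\ |\arg z|<\theta\}$ and real on the real axis, such that for some $C$,*

$$\hat g(\sigma)-g(\sigma)=O(\sigma^Ce^{-\sigma}),\qquad|\hat g'(z)|\le C|g'(|z|)|.\tag{6}$$

*Proof.* Whenever (6) holds, integration along a circular arc gives

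$$|\hat g(z)-g(|z|)|\le C\theta\,|z|\,|g'(|z|)|+o(1).\tag{7}$$

By (H3), $\sigma g'/g$ is bounded. After decreasing $\theta$ and increasing $R$, we therefore also have $|\hat g(z)/g(|z|)-1|\le\frac12$.

The iterated logarithms satisfy (6) with their principal branches. Fix $l$. We prove the lemma for $g\in\mathcal E_n\circ\log^{[l]}$ by induction on $n$.

First let $m\in\mathcal M_n\circ\log^{[l]}$ be nonconstant, and suppose that $w=\log m$ is polynomially bounded. Then $w$ satisfies (6). Indeed, $w=k\log^{[l+1]}+h$, and the claim is clear if $h=0$, as is always the case for $n=0$. Otherwise $h\in\mathcal E_{n-1}\circ\log^{[l]}$ and $\log^{[l+1]}=o(h)$. The induction hypothesis applies to $h$, and (H3) gives $(\log^{[l+1]})'=o(h')$, which proves the claim.

Now write $g=c\,m_0U(m_1,\dots,m_r)$ and $w_i=\log m_i$. We have $w_0\to\infty$ and $w_0=O(\log\sigma)$, so $w_0'=O(1/\sigma)$. Put $\hat m_0=e^{\hat w_0}$. By (7), $|\hat m_0(z)|=O(m_0(|z|))$.

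For $i\ge1$ we have $w_i\to-\infty$. If $w_i\le-\sigma$ eventually, put $\hat m_i=0$. Otherwise $|w_i|\le\sigma$ eventually, and we put $\hat m_i=e^{\hat w_i}$. On a narrow sector, $\operatorname{Re}\hat w_i(z)\le\frac12w_i(|z|)$. So $\hat m_i\to0$ uniformly and, by (H3),

$$|\hat m_i'(z)|=O\big(|(e^{w_i/2})'(|z|)|\big)=o\big(w_0'(|z|)\big).$$

Set $\hat g=c\,\hat m_0U(\hat m_1,\dots,\hat m_r)$. On the real axis $\hat m_i-m_i=O(\sigma^Ce^{-\sigma})$ for all $i$, which gives the first estimate in (6). Also $|\hat g'(z)|=O((m_0w_0')(|z|))$. Since $g\sim cm_0$, (H3) gives $g'\sim c\,m_0w_0'$, and the second estimate follows. □

The next proof uses iterated logarithmic derivatives, following Sjödin [22]; see also [5, §5] and the related perturbation arguments of Boshernitzan [6].

**Lemma 7.2.** *Let $E$ be Hardian and transexponential. Let $\Phi$ be smooth, with $\Phi\ge T^{1/3}$ and $\Phi'\ge1/(4T^2)$ eventually, and with every derivative polynomially bounded. Then $E\circ\Phi$ is Hardian.*

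*Proof.* Work in a Hardy field as in (H1) that contains $E$. Put $E_0=E$ and $E_{j+1}=E_j'/E_j$. Each $E_j$ is transexponential, since a bound $E_{j+1}\le\exp^{[m]}$ would integrate to a bound of the same kind for $E_j$. Also $E_{j+1}\le(\log E_j)^2$ eventually, because $(1/\log E_j)'\to0$ by (H3). The germs $e_j=E_j\circ\Phi$ therefore satisfy

$$e_j\ge\exp(T^{1/3}),\qquad e_{j+1}\le(\log e_j)^2,\qquad e_j'=\Phi'e_je_{j+1}.\tag{8}$$

Let $\mathcal P$ be the ring of germs whose derivatives of all orders, including order zero, are polynomially bounded. It contains $\Phi'$ and $1/\Phi'$. Put $F_0=e_0$ and $F_{j+1}=F_j'/F_j$. We claim that

$$F_j=\Phi'e_j+r_j,\qquad r_j\in\mathcal P\qquad(j\ge1).$$

This holds for $j=1$ with $r_1=0$. Given it for $j$, let $\xi=r_j/(\Phi'e_j)$. Each derivative of $\xi$, including $\xi$ itself, is $1/e_j$ times a polynomial in $e_{j+1},e_{j+2},\dots$ with coefficients in $\mathcal P$. By (8) it tends to zero. Hence

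$$F_{j+1}=\Phi'e_{j+1}+\frac{\Phi''}{\Phi'}+\frac{\xi'}{1+\xi}$$

has the required form.

It follows that $\log F_j\sim\log e_j\to\infty$ and $\log F_{j+1}=o(\log F_j)$. So every nonzero real polynomial in $F_0,F_1,\dots$ is asymptotic to its lexicographically leading term, and is eventually nonzero. The ring of these germs is closed under differentiation, because $F_j'=F_jF_{j+1}$. Its field of fractions is a Hardy field containing $E\circ\Phi$. □
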